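\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On a sharp bound for the mean decay rate of waves under selfadjoint boundary relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
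\maketitle

\begin{abstract}
\textbf{Abstract.} We study the wave equation on a bounded Lipschitz domain $\Omega\subseteq\R^n$, $n\ge2$, with an arbitrary selfadjoint maximal monotone boundary relation, that is, with any boundary damping of Staffans--Weiss type. The relation may be nonlocal, unbounded and multivalued. We show that the eigenvalues in a sector adjacent to the imaginary axis obey Weyl's law and that their logarithmically averaged decay rate is asymptotically at most $c_n|\partial\Omega|/|\Omega|$, both uniformly in the relation. Here $c_2=1$ and $c_3=0.5998\ldots$. On every smooth domain, constant impedances come arbitrarily close to this bound. In particular, no relation of this class stops all waves in finite time or makes them decay at a rate above $c_n|\partial\Omega|/|\Omega|$.
\end{abstract}

{\footnotesize\noindent\textbf{Mathematics subject classification 2020:} 35P20, 35L05, 47B44, 93D15}

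\tableofcontents

\section{Introduction}

According to Staffans and Weiss \cite{SW} (see also \cite{WT}), many passive boundary control systems have a generator $-A$, where $A$ is a block operator matrix of the form
\begin{equation}\label{eq:SW}
\begin{pmatrix}K^\diamond K&-L^\diamond\\ L&0\end{pmatrix}.
\end{equation}
For the wave equation on a domain $\Omega$, the operator $L$ is a realization of the gradient and $K$ acts on boundary values. Trostorff determined the extent of this class. He described all maximal monotone boundary conditions by boundary relations $h$ in \cite{T1}, and he showed in \cite{T2} that \eqref{eq:SW} corresponds exactly to the selfadjoint $h$.

The class is therefore much larger than the family of impedance conditions for which it is normally used. A selfadjoint relation may couple distant boundary points and different spatial frequencies, it may have any order, and it may impose constraints. We ask what this freedom is worth for stabilization. On an interval, a matched impedance brings every wave to rest in finite time (see \cite{CZ}). Can a selfadjoint relation do the same in higher dimensions, or at least produce arbitrarily fast decay?

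In this article we show that it cannot, and we find the optimal mean decay rate over the whole class. Let $\Omega\subseteq\R^n$, $n\ge2$, be a bounded Lipschitz domain. For every selfadjoint maximal monotone $h$, the eigenvalues $\lambda$ of $A$ with $\Re\lambda\le\Im\lambda$ satisfy Weyl's law, and the mean of $\Re\lambda$ with weights $|\lambda|^{-n}$ is asymptotically at most
\[
c_n\frac{|\partial\Omega|}{|\Omega|},\qquad
c_n=\frac{|S^{n-2}|}{|S^{n-1}|}\,\sup_{a>0}\int_0^{\pi/2}\log\left|\frac{a+\cos\theta}{a-\cos\theta}\right|\cos\theta\,\sin^{n-2}\theta\,d\theta .
\]
If $\partial\Omega$ is smooth, constant impedances approach this value. So, for the mean decay rate, nonlocal selfadjoint relations give no gain over the best constant impedance.

The expression above is a reverberation formula of Sabine--Eyring type, familiar from room acoustics \cite{Ku}. Rigorous results on the decay rates of boundary damped waves usually follow rays and need a reflection coefficient for each of them. We mention \cite{BLR,KT} and Galkowski's quantum Sabine law \cite{Ga}, which confines the eigenvalues on smooth strictly convex domains by billiard averages and allows certain pseudodifferential boundary operators. For smooth interior damping, Sj\"ostrand \cite{Sj} proved Weyl's law and computed the mean decay rate. A general selfadjoint relation has no symbol and no ray dynamics, so these methods do not apply to it. To our knowledge, no bound for the decay rate over this class has appeared before.

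Our argument uses the idea behind the limits of Bode and Fano for broadband matching \cite{Bo,Fa}, namely a sum rule for the logarithm of a reflection coefficient. The sharp constant comes from Hein\"avaara's tracial joint spectral measures \cite{He}. They show, in a flat model, that an arbitrary nonnegative load acts on average like a mixture of scalar impedances.

In Section 2 we introduce the operators and collect the tools we need. Section 3 contains the main result (Theorem \ref{thm:main}) and its proof. All Hilbert spaces are complex, with inner products linear in the second argument. We write $\|\cdot\|_q$ for the Schatten (quasi-)norms, $\ind_\pm$ for the number of positive or negative eigenvalues of a Hermitian matrix, and
\[
\nu\coloneqq n-1,\qquad \lambda=x+iy,\qquad \omega_d\coloneqq(2\pi)^{-d}\,|\{\xi\in\R^d\,|\,|\xi|<1\}| .
\]

\section{Preliminaries}

\subsection{Selfadjoint boundary relations for the wave equation}

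Let $\Omega\subseteq\R^n$, $n\ge2$, be a bounded Lipschitz domain. Let $G$ be the gradient on $H^1(\Omega)$ and $D$ the divergence on its maximal domain in $L_2(\Omega)^n$. The boundary data space $\B\coloneqq\mathcal{BD}(G)$ is the orthogonal complement of $H^1_0(\Omega)$ in $H^1(\Omega)$. Likewise, $\mathcal{BD}(D)$ is the orthogonal complement of $C_c^\infty(\Omega)^n$ in $\mathcal D(D)$ for the graph inner product. For a relation $h\subseteq\B\oplus\B$ we set
\[
A_h(u,w)\coloneqq(Dw,Gu),\qquad
\mathcal D(A_h)\coloneqq\{(u,w)\in\mathcal D(G)\times\mathcal D(D)\,|\,(\pi_{\B}u,D\pi_{\mathcal{BD}(D)}w)\in h\},
\]
where $\pi$ denotes the orthogonal projections. By \cite{T1}, $A_h$ is maximal monotone if $h$ is.

\begin{thm}[{\cite[Theorem 3.2]{T2}}]\label{thm:T}
The operators $A_h$ with $h$ selfadjoint and maximal monotone are precisely those of the following form. There are a space $H^1_0(\Omega)\subseteq E_0\subseteq H^1(\Omega)$ and a linear map $K$ from $E_0$ into a Hilbert space, vanishing on $H_0^1(\Omega)$, such that $E_0$ is complete for $(|u|_{H^1}^2+|Ku|^2)^{1/2}$ and $A_h$ is the part of \eqref{eq:SW} in $L_2(\Omega)\oplus L_2(\Omega)^n$. Here $L=G|_{E_0}$, and $K^\diamond,L^\diamond$ are the dual operators with values in $E_0'$.
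\end{thm}

From now on, $h$ always denotes a selfadjoint maximal monotone relation.

\begin{example}
For $a>0$, the choice $E_0=H^1(\Omega)$ and $|Ku|^2=a\int_{\partial\Omega}|u|^2$ gives the impedance condition $\partial_{\mathrm n}u+a\,\partial_tu=0$. We denote the relation by $h_a$.
\end{example}

\begin{defn}
We call $h$ \emph{finite} if $F\coloneqq E_0\cap\B$ has finite dimension. Such an $h$ is determined by $F$ and the form $\mathfrak k\coloneqq\langle K\cdot|K\cdot\rangle$ on $F$.

Let $\mu_j$ be the eigenvalues of the Dirichlet Laplacian $-\Delta_D$. For $z\notin\{-\mu_j\}$ and $\varphi\in\B$, let $u^z_\varphi\in\varphi+H^1_0(\Omega)$ solve $\Delta u=zu$. The \emph{Dirichlet-to-Neumann form} on $\B$ is
\[
\Lambda(z)[\varphi',\varphi]\coloneqq\langle G\varphi'|Gu^z_\varphi\rangle+z\langle\varphi'|u^z_\varphi\rangle .
\]
\end{defn}

Eigenvalues are counted with algebraic multiplicity.

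\begin{lem}\label{lem:spec}\leavevmode
\begin{enumerate}[(a)]
\item The non-real spectrum of $A_h$ is discrete. The number of eigenvalues in a compact subset of $\C\setminus\R$ is bounded independently of $h$.
\item Let $F_1\subseteq F_2\subseteq\ldots$ be finite-dimensional subspaces of $E_0\cap\B$ whose union is dense in it for the norm of $E_0$. Let $h_j$ be obtained by restricting $K$ to $H_0^1(\Omega)\oplus F_j$. Then the eigenvalue counting measures of $A_{h_j}$ converge vaguely on $\C\setminus\R$ to that of $A_h$.
\item If $h$ is finite, the multiplicity of a non-real $\lambda$ equals the order of the meromorphic function $\det(\Lambda(\lambda^2)|_F-\lambda\mathfrak k)$ at that point plus $\#\{j\,|\,\mu_j=-\lambda^2\}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the theory of holomorphic Fredholm functions \cite{GS}. For $\lambda\ne0$, eliminating the second component shows that $A_h-\lambda$ has the same singular points and multiplicities as
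\[
\mathcal P(\lambda)\coloneqq L^\diamond L-\lambda K^\diamond K+\lambda^2:E_0\to E_0' .
\]
For $\lambda\notin[0,\infty)$ we have $\big||u|^2_{H^1}-\lambda|Ku|^2\big|\ge c(\lambda)|u|^2_{E_0}$, where $c(\lambda)$ is the distance from $0$ to the segment $[1,-\lambda]$. Let $\iota:E_0\to L_2(\Omega)$ be the embedding and put
\[
S(\lambda)\coloneqq\iota(L^\diamond L+1-\lambda K^\diamond K)^{-1}\iota^\diamond .
\]
The embedding $H^1(\Omega)\to L_2(\Omega)$ has finite $\|\cdot\|_{2n}$-norm, so $\|S(\lambda)\|_n$ is locally bounded, uniformly in $h$. The eigenvalues are the zeros of the regularized determinant $\det_n(1+(\lambda^2-1)S(\lambda))$. These functions equal $1$ at $\lambda=-1$ and are locally bounded on $\C\setminus[0,\infty)$, uniformly in $h$. The theorems of Montel and Hurwitz give (a).

The operators $S_j(\lambda)$ belonging to $h_j$ are Galerkin approximations of $S(\lambda)$. By C\'ea's lemma and the compactness of $\iota$ they converge in norm, locally uniformly in $\lambda$. The operator Rouch\'e theorem gives (b). Finally, $\Lambda(\lambda^2)|_F-\lambda\mathfrak k$ is the Schur complement of the block of $\mathcal P(\lambda)$ on $H^1_0(\Omega)$. Since multiplicities add under factorization, (c) follows.
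\end{proof}

Spaces $F_j$ as in (b) exist. Indeed, $E_0$ is separable, because it is a Hilbert space embedded continuously and injectively in $H^1(\Omega)$.

\subsection{Determinants and subharmonic functions}

For $0<q\le1$ the quantity $\|\cdot\|_q^q$ is subadditive \cite{Mc}. From $|\det(1+B)|\le\prod_j(1+s_j(B))$ we obtain
\begin{equation}\label{eq:det}
\log|\det(1+B)|\le q^{-1}\|B\|_q^q,\qquad\log|\det(1+B)|\le\rank B\cdot\log(1+\|B\|).
\end{equation}
Let $N$ be an operator, $N_F$ its compression to a finite-dimensional subspace $F$, and $X\ge0$ an operator on $F$. We write
\[
\Theta[N,X]\coloneqq\frac{\det(N_F-X)}{\det(N_F+X)} .
\]
This number depends only on the sesquilinear forms of $N_F$ and $X$, and it is unchanged if both are multiplied by the same factor. If $\Re N_F>0$, it is the determinant of the Cayley transform of $X^{1/2}N_F^{-1}X^{1/2}$, so its modulus is at most $1$.

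For $T>1$ let
\[
\mathcal A_T\coloneqq\{T^{-1}<|\lambda|<T\},\qquad\mathcal H_T\coloneqq\mathcal A_T\cap\{x>0\},\qquad\mathcal Q_T\coloneqq\mathcal H_T\cap\{y>0\}.
\]
Let $\Theta\not\equiv0$ be holomorphic on $\mathcal H_T$ with $\Theta(\bar\lambda)=\overline{\Theta(\lambda)}$. Assume that near each point $iy_0\in\mathcal A_T$ it is a meromorphic function of $\sqrt{\lambda-iy_0}$. Green's formula in the coordinates $\lambda=e^{t+i\theta}$ gives Carleman's formula: for $g\in C_c^\infty(-\log T,\log T)$,
\begin{multline}\label{eq:carleman}
\int\!\!\int_{-\pi/2}^{\pi/2}\log|\Theta(e^{t+i\theta})|\,(g''-g)(t)\cos\theta\,d\theta\,dt\\
=2\pi\sum_{\Theta(\lambda)=0}g(\log|\lambda|)\frac{\Re\lambda}{|\lambda|}-2\int g(t)\log|\Theta(ie^t)|\,dt .
\end{multline}

We shall also use the following compactness theorem \cite[Theorem 4.1.9]{Ho}. A locally upper bounded sequence of subharmonic functions on a domain either tends to $-\infty$ locally uniformly or has a subsequence converging in $L_{1,\mathrm{loc}}$ to a subharmonic function.

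\begin{lem}\label{lem:subh}
Let $v$ be subharmonic on $\mathcal Q_{2T}$ with $v\le b\,|xy|^{-3/4}$, where $b>0$. Assume $v(\lambda_0)\ge-b$ for some $\lambda_0$ in a given compact subset of $\mathcal Q_{2T}$. Then $\int_{\mathcal Q_T}|v|\le Cb$, where $C$ depends only on $T$ and that subset.
\end{lem}

\begin{proof}
For small $\delta$ consider the rectangle $|t|<\log(3T/2)$, $\delta<\theta<\pi/2-\delta$. On its closure $v\le Cb\delta^{-3/4}$. By the sub-mean value property at $\lambda_0$, the integral of $|v|$ against harmonic measure is at most $Cb\delta^{-3/4}$. On the horizontal sides, for $|t|\le\log T$, the density of this measure is bounded below independently of $\delta$. Integration in $\delta$ gives the estimate near the two axes. On the remaining compact set it follows from the compactness theorem.
\end{proof}

\subsection{Tracial joint spectral measures}

Let $\sigma$ be the measure $\frac{1-t}{t}\,dt$ on $(0,1)$.

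\begin{thm}[{\cite[Theorem 1.4]{He}}]\label{thm:He}
For Hermitian matrices $B,P$ of the same size there is a positive measure $\mu$ on $\R^2$ with the following property. If $f$ is measurable on $\R$ and $f(u)/u$ is locally integrable, then for all $s_1,s_2\in\R$
\[
\int\tr f\big(t(s_1B+s_2P)\big)\,d\sigma(t)=\int f(s_1b+s_2p)\,d\mu(b,p).
\]
\end{thm}

\section{Main result}

Put $\psi(s)\coloneqq\log\left|\frac{1+s}{1-s}\right|$ and, for $a>0$,
\[
\kappa(a)\coloneqq\int_0^1\psi\Big(\frac{\sqrt{1-u^2}}{a}\Big)u^{n-2}\,du,\qquad
c_n(a)\coloneqq\frac{|S^{n-2}|}{|S^{n-1}|}\kappa(a),\qquad
\gamma(a)\coloneqq\nu\omega_\nu|\partial\Omega|\kappa(a).
\]
We write $\kappa,c_n,\gamma$ for the suprema over $a>0$. As $\kappa(\cdot)$ is continuous, and decreasing on $[1,\infty)$, they equal the suprema over $0<a<1$. Note that
\begin{equation}\label{eq:const}
\frac{\gamma(a)}{2\pi n\omega_n|\Omega|}=c_n(a)\frac{|\partial\Omega|}{|\Omega|}.
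\end{equation}
Let $\Sigma_h(r)$ be the family of eigenvalues of $A_h$ with $1\le|\lambda|\le r$ and $\Re\lambda\le\Im\lambda$. If it is nonempty, we define the \emph{mean decay rate}
\[
\alpha_h(r)\coloneqq\sum_{\lambda\in\Sigma_h(r)}|\lambda|^{-n}\Re\lambda\ \Big/\sum_{\lambda\in\Sigma_h(r)}|\lambda|^{-n}.
\]

\begin{thm}\label{thm:main}
Let $\Omega\subseteq\R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $h$ range over all selfadjoint maximal monotone relations in $\mathcal{BD}(G)$.
\begin{enumerate}[(a)]
\item As $r\to\infty$, we have $\#\Sigma_h(r)=(\omega_n|\Omega|+o(1))\,r^n$ uniformly in $h$.
\item We have
\[
\limsup_{r\to\infty}\ \sup_h\ \alpha_h(r)\le c_n\frac{|\partial\Omega|}{|\Omega|}.
\]
\item If $\partial\Omega$ is smooth, the constant in (b) is optimal. More precisely, for $0<a<1$ we have $\alpha_{h_a}(r)\to c_n(a)|\partial\Omega|/|\Omega|$.
\end{enumerate}
\end{thm}

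The kernel of $A_h$ consists of stationary states, so decay is measured on $\overline{\ran}\,A_h$.

\begin{cor}
Let $\Omega$ and $h$ be as in Theorem \ref{thm:main}. For each $\alpha>c_n|\partial\Omega|/|\Omega|$, the operator $A_h$ has infinitely many non-real eigenvalues with $\Re\lambda<\alpha$. Consequently,
\[
\big\|e^{-tA_h}|_{\overline{\ran}\,A_h}\big\|\ge\exp\Big(-c_n\frac{|\partial\Omega|}{|\Omega|}\,t\Big)\qquad(t\ge0).
\]
\end{cor}

\begin{proof}
By (a), the denominator of $\alpha_h(r)$ tends to infinity, so the first claim follows from (b). The corresponding eigenvectors lie in $\ran A_h$.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}[(a)]
\item For $0<a<1$, integration gives $\kappa(a)=\pi a$ if $n=2$ and $\kappa(a)=a+(1-a^2)\operatorname{artanh}a$ if $n=3$. Hence $c_2=1$, and $2c_3=1.1996\ldots$ is the positive root of $s\tanh s=1$.
\item By Weyl's law, the weights $|\lambda|^{-n}$ give each octave asymptotically the same total weight. The optimality in Theorem \ref{thm:main} concerns this mean. We do not claim that the constant in the corollary is optimal.
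\end{enumerate}
\end{rem}

We first prove the sharp inequality in a flat matrix model. Then we compare the Dirichlet-to-Neumann form with this model on one frequency scale, and finally we sum over the scales.

\subsection{A matrix inequality}

Square roots are principal, and values on the imaginary axis are limits from $x>0$.

\begin{prop}\label{prop:model}
Let $P\ge0$ be a matrix on $\C^d$ with eigenvalues $p_j$, and let $X\ge0$ act on a subspace $F\subseteq\C^d$. Put $N(\lambda)\coloneqq\sqrt{P+\lambda^{-2}}$ and $\beta(y)\coloneqq-\log|\Theta[N(iy),X]|$. For $\ell\ge2$ and $S\coloneqq\ell e^{\ell+1}$,
\[
\int_1^{e^{\ell+1}}\beta(y)\,y^{-n}\,dy\le\Big(1+\frac C\ell\Big)\Big(\kappa\sum_{S^{-2}<p_j\le1}p_j^{\nu/2}+C\sum_{p_j>1}p_j^{1/4}\Big),
\]
where $C$ depends only on $n$.
\end{prop}

\begin{proof}
The functions $\beta$ belonging to the matrices $(X+j^{-1})\oplus j$ on $F\oplus F^\perp$ are nonnegative and converge almost everywhere to the given one. By Fatou's lemma we may assume $F=\C^d$ and $X>0$.

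\emph{Step 1: a mixture of scalar loads.} On $H^1(0,\infty;\C^d)$ consider the forms
\[
\mathfrak b(u)\coloneqq\langle u(0)|Xu(0)\rangle-\int|u'|^2,\qquad\mathfrak p(u)\coloneqq\int\langle u|Pu\rangle .
\]
Let $s\ge0$ and $\zeta>0$. For given $u(0)$, the minimum of $\int(|u'|^2+\langle u|(sP+\zeta)u\rangle)$ is $\langle u(0)|\sqrt{sP+\zeta}\,u(0)\rangle$. So the largest dimension of a subspace on which $\mathfrak b-s\mathfrak p-\zeta|\cdot|_{L_2}^2$ is positive definite equals $\ind_+(X-\sqrt{sP+\zeta})$.

Restrict the forms to increasing finite-dimensional subspaces whose union is dense in $H^1$, each equipped with the $L_2$ inner product. This gives Hermitian matrices $B_j\le\|X\|^2$ and $0\le P_j\le\|P\|$. Theorem \ref{thm:He} with $f=1_{(\zeta,\infty)}$ yields measures $\mu_j$ such that
\[
\mu_j\{b>sp+\zeta\}\ \uparrow\ \int\ind_+\big(X-\sqrt{sP+\zeta/t}\,\big)\,d\sigma(t)<\infty .
\]
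The same theorem, applied to indicator functions of half-lines, shows that $\mu_j$ is carried by $\{b\le\|X\|^2,\ 0\le p\le\|P\|\}$. A subsequence therefore converges vaguely on $\{b>0\}$ to a measure $\mu$. With $a\coloneqq\sqrt b$ we obtain
\[
\mu\big\{a>\sqrt{sp+\zeta}\,\big\}=\int\ind_+\big(X-\sqrt{sP+\zeta/t}\,\big)\,d\sigma(t).
\]
For each $s$ this holds first outside a countable set of $\zeta$, and then for all $\zeta>0$ by right continuity.

Replace $(s,\zeta)$ by $(u^2s,u^2\zeta)$ with $u>0$. The identity then says that the distribution of $a(sp+\zeta)^{-1/2}$ under $\mu$ is the $\sigma$-integral of the eigenvalue counting measures of $X(sP+\zeta/t)^{-1/2}$. In particular $\int a\,d\mu<\infty$, and for $w>0$
\begin{equation}\label{eq:mix}
\int\log\det\big(1+wX(sP+\zeta/t)^{-1/2}\big)\,d\sigma(t)=\int\log\big(1+wa(sp+\zeta)^{-1/2}\big)\,d\mu .
\end{equation}

\emph{Step 2: the marginal of $\mu$.} Take $\zeta=1$, subtract \eqref{eq:mix} from the same identity with $s=0$, and let $w\to\infty$. On the right, the integrand increases to $\frac12\log(1+sp)$. On the left, since $X$ is invertible, the integrand tends to $\frac12\log\det(1+stP)$. It lies between $0$ and this limit by monotonicity of the determinant. Thus
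\[
\int\log(1+sp)\,d\mu=\sum_j\int\log(1+stp_j)\,d\sigma(t)\qquad(s\ge0).
\]
We differentiate in $s$ and use uniqueness of the Stieltjes transform. For every Borel function $\Psi\ge0$ with $\Psi(0)=0$ this gives
\begin{equation}\label{eq:marg}
\int\Psi(p)\,d\mu=\sum_j\int\Psi(tp_j)\,d\sigma(t).
\end{equation}

\emph{Step 3: boundary values.} Let $s=1$. For small $|w|$, both sides of \eqref{eq:mix} continue analytically in $\zeta\in\C\setminus(-\infty,0]$. Fix $\zeta$ with $\Im\zeta<0$. The eigenvalues of $X(P+\zeta/t)^{-1/2}$ and the numbers $a(p+\zeta)^{-1/2}$ are $O(\sqrt t)$ and $O(a)$, respectively, and their arguments lie in an interval $[\delta,\pi/2]$ with $\delta>0$. Hence the identity continues along the real $w$-axis. Subtracting its real parts at $w=1$ and $w=-1$, we get
\[
-\int\log\big|\Theta[\sqrt{P+\zeta/t},X]\big|\,d\sigma(t)=\int\log\left|\frac{\sqrt{p+\zeta}+a}{\sqrt{p+\zeta}-a}\right|d\mu .
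\]
Put $\zeta=-y^{-2}-i\delta'$ with $\delta'>0$. The integrand on the right is nonnegative and at most
\begin{equation}\label{eq:dom}
2\log\big(1+2a\,|p-a^2-y^{-2}|^{-1/2}\big).
\end{equation}
This bound is integrable for $dy\,d\mu$ on $1\le y\le S$, because $\int a\,d\mu<\infty$. We let $\delta'\to0$, using Fatou's lemma on the left, and find
\begin{equation}\label{eq:smoothed}
\int_1^S\!\!\int\beta(\sqrt t\,y)\,d\sigma(t)\,\frac{dy}{y^n}\le\int I(a,p)\,d\mu,\qquad
I(a,p)\coloneqq\int_1^S\psi\Big(\frac{\sqrt{(p-y^{-2})_+}}{a}\Big)\frac{dy}{y^n}.
\end{equation}

\emph{Step 4: conclusion.} We have $I(a,p)=0$ for $p\le S^{-2}$. The substitution $u=1/(y\sqrt p)$ shows $I(a,p)\le\kappa p^{\nu/2}$. For $p>1$ we also have $I(a,p)\le C\log(2+p)$. This follows from \eqref{eq:dom} if $a\le2\sqrt p$, and from $\psi\le\log3$ on $[0,\frac12]$ otherwise. Hence $I(a,p)\le Cp^{1/4}$ for all $p$. By \eqref{eq:marg}, the right-hand side of \eqref{eq:smoothed} is at most
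\[
\int t^{\nu/2}\,d\sigma(t)\cdot\Big(\kappa\sum_{S^{-2}<p_j\le1}p_j^{\nu/2}+C\sum_{p_j>1}p_j^{1/4}\Big).
\]
The left-hand side equals
\[
\int t^{\nu/2}\int_{\sqrt t}^{\sqrt tS}\beta(y)\,\frac{dy}{y^n}\,d\sigma(t)\ \ge\ \int_{\ell^{-2}}^1t^{\nu/2}\,d\sigma(t)\int_1^{e^{\ell+1}}\beta(y)\,\frac{dy}{y^n}.
\]
Since $\int_0^{\ell^{-2}}t^{\nu/2}\,d\sigma\le2/\ell$, the assertion follows.
\end{proof}

\subsection{The Dirichlet-to-Neumann form at high frequencies}

Nothing in this subsection depends on $h$. For $k\ge1$ let $\B_k$ be the space $\B$ with the inner product $\Lambda(k^2)$. By the Dirichlet principle,
\begin{equation}\label{eq:equiv}
\Lambda(k^2)\le\Lambda(k'^2)\le(k'/k)^2\Lambda(k^2)\qquad(k\le k').
\end{equation}
Suppressing the index $k$, we define
\[
J:\B_k\to L_2(\Omega),\ \varphi\mapsto k\,u^{k^2}_\varphi,\qquad Y\coloneqq k^2(k^2-\Delta_D)^{-1},\qquad W\coloneqq J^*J,\qquad Z\coloneqq JJ^* .
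\]
The functions $u_\varphi^{k^2}$ form the orthogonal complement of $H^1_0(\Omega)$ for the norm $(|Gu|^2+k^2|u|^2)^{1/2}$. Hence $Y+Z=k^2(k^2-\Delta_N)^{-1}$, where $\Delta_N$ is the Neumann Laplacian, and $0\le Y,W\le1$. Taking the Schur complement in this decomposition, we see that the form $\lambda^{-1}\Lambda(k^2\lambda^2)$ is represented on $\B_k$ by
\begin{equation}\label{eq:M}
M(\lambda)\coloneqq\lambda^{-1}\Big(1+(\lambda^2-1)J^*\big(1+(\lambda^2-1)Y\big)^{-1}J\Big).
\end{equation}
We have $M(\bar\lambda)=M(\lambda)^*$ and $M(-\lambda)=-M(\lambda)$. On each annulus, for $x\neq0$ and uniformly in $k$,
\begin{equation}\label{eq:accr}
\|(1+(\lambda^2-1)Y)^{-1}\|\le C/|x|,\qquad x^{-1}\Re M(\lambda)\ge c>0 .
\end{equation}
The first bound holds because $|\Re((1-s)\lambda^{-1}+s\lambda)|\ge c|x|$ for $0\le s\le1$. The second follows from $\langle\varphi|M(\lambda)\varphi\rangle=\lambda^{-1}|Gu|^2+\lambda k^2|u|^2$, where $u=u_\varphi^{k^2\lambda^2}$, and the Dirichlet principle.

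Let $\varpi$ be the probability measure $\pi^{-1}\sqrt{(2-s)/s}\,ds$ on $(0,2)$. It satisfies
\begin{equation}\label{eq:MP}
1+\zeta\int\frac{d\varpi(s)}{1+\zeta s}=\sqrt{1+2\zeta}\qquad(\zeta\notin(-\infty,-\tfrac12]).
\end{equation}

\begin{defn}
A bounded family of operators, indexed by $k$, is \emph{negligible} if for each $\delta>0$ the number of singular values above $\delta$ is $o(k^\nu)$.
\end{defn}

Negligible families are stable under sums, adjoints, products with bounded families and uniform norm limits.

\begin{lem}\label{lem:blow}
As $k\to\infty$, the following statements hold.
\begin{enumerate}[(a)]
\item For $\xi>0$, the number of eigenvalues of $2W$ above $(1+\xi^2)^{-1}$ is $(\omega_\nu|\partial\Omega|\xi^\nu+o(1))k^\nu$.
\item For $f\in C[0,2]$, the family $J^*f(Y)J-W\int f(sW)\,d\varpi(s)$ is negligible.
\item For $\delta>0$ and $0<q\le1$, we have $\|1_{(\delta,1]}(Y)J\|_q^q=O(k^\nu)$.
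\end{enumerate}
\end{lem}

\begin{proof}
We compare with tangent half-spaces, as is done for the heat trace in \cite{Br}. After a dilation, $Y$ and $Y+Z$ are the operators $(1-\Delta_D)^{-1}$ and $(1-\Delta_N)^{-1}$ on $k\Omega$. Let $d(z)$ be the distance from $z$ to $\partial(k\Omega)$.

The Neumann heat kernel of $\Omega$ is at most $C\max(t^{-n/2},1)e^{-|z-z'|^2/(Ct)}$ by \cite[Theorem 3.2.9]{Da}. So the kernels of $Y$ and $Z$ lie between $0$ and $\mathcal G(z-z')$, where $\mathcal G\in L_1\cap L_{n/(n-1)}$ decays exponentially and does not depend on $k$. If $d(z')\ge1$, then $Z(\cdot,z')$ solves $\Delta u=u$ with boundary values at most $Ce^{-cd(z')}$. The maximum principle extends this bound to the interior. Taking a geometric mean and enlarging $\mathcal G$, we get
\begin{equation}\label{eq:kernel}
0\le Z(z,z')\le\mathcal G(z-z')\,e^{-cd(z')}.
\end{equation}

Let $m\ge2n$ and $j_1,\dots,j_m\ge0$. The trace of $\prod_iJ^*Y^{j_i}J$ is the integral over the diagonal of the kernel of $\prod_iY^{j_i}Z$. By \eqref{eq:kernel} and Young's inequality, this diagonal is at most $Ce^{-cd(z)}$.

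Let $z_0$ be a point where $\partial\Omega$ is differentiable. Then $k(\Omega-z_0)$ converges locally to a half-space. For a test function $f$ on the half-space, the Dirichlet and Neumann solutions of $(1-\Delta)u=f$ are bounded in $H^1$, and their weak limits solve the corresponding half-space problems. By interior regularity, the kernels of $Y$ and $Z$ converge off the diagonal to those of the half-space. Dominated convergence gives convergence of the diagonal of the product. We now use a partition of unity and graph coordinates, and apply dominated convergence again. It follows that $k^{-\nu}\tr\prod_iJ^*Y^{j_i}J$ tends to $|\partial\Omega|$ times the half-space trace per unit area.

On the half-space, the tangential Fourier transform reduces the operators to fibres with a one-dimensional boundary space. In the fibre $\xi\in\R^\nu$,
\[
\lambda M(\lambda)=\sqrt{\frac{|\xi|^2+\lambda^2}{|\xi|^2+1}}=\sqrt{1+2(\lambda^2-1)w(\xi)},\qquad w(\xi)\coloneqq\frac1{2(1+|\xi|^2)} .
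\]
Comparing Taylor coefficients in \eqref{eq:M} and \eqref{eq:MP} gives $J^*Y^jJ=w(\xi)^{j+1}\int s^j\,d\varpi$ in this fibre. Therefore
\begin{equation}\label{eq:traces}
k^{-\nu}\tr\prod_{i=1}^mJ^*Y^{j_i}J\ \to\ \frac{|\partial\Omega|}{(2\pi)^\nu}\int_{\R^\nu}\prod_{i=1}^m\Big(w(\xi)^{j_i+1}\int s^{j_i}\,d\varpi\Big)d\xi .
\end{equation}
The case $j_i=0$ and the Weierstrass theorem give (a). Moreover, \eqref{eq:traces} shows
\[
\tr\Big(J^*Y^jJ-W^{j+1}\int s^j\,d\varpi\Big)^{2n}=o(k^\nu).
\]
This proves (b) for polynomials, and hence for all $f$.

For (c), let $Q$ run through the unit lattice cubes meeting $k\Omega$, with centres $z_Q$. Fix an integer $m\ge2n/q$ and put $\phi(z)\coloneqq e^{-|z-z_Q|/(2m)}$. For $j\le m$ we have $|\nabla\log\phi^j|\le\frac12$, so the operators $Y_j\coloneqq\phi^{-j}Y\phi^j$ are uniformly bounded from $L_2$ to $H_0^1$. Multiplication by $\phi$, as a map $H^1(\R^n)\to L_2(\R^n)$, has finite $\|\cdot\|_{2n}$-norm \cite[Theorem 4.1]{Si}. From $Y^m\phi^m=\phi Y_1\cdots\phi Y_m$ we obtain $\|Y^m1_Q\|_q\le C$. By \eqref{eq:kernel}, $\|1_QJ\|^2=\|1_QZ1_Q\|\le Ce^{-cd(z_Q)}$. Thus
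\[
\|Y^mJ\|_q^q\le\sum_Q\|Y^m1_Q\|_q^q\,\|1_QJ\|^q=O(k^\nu),
\]
which implies (c).
\end{proof}

We now build a function close to $M$ whose imaginary part is definite. Fix $T>1$. Until the end of Subsection \ref{sub:one}, the constants $C,c$ depend only on $\Omega$ and $T$. We take $\rho>0$ small in terms of $T$, and then $k$ large in terms of $T$ and $\rho$. Put
\[
\eps\coloneqq\rho^{1/2},\qquad\eta\coloneqq\rho^6,\qquad\Pi\coloneqq1_{[0,\eta]}(W),\qquad V\coloneqq\min(2W,1-\rho)(1-\Pi),
\]
and define
\begin{gather*}
N(\lambda)\coloneqq\sqrt{V+(1-V)\lambda^{-2}},\qquad\widehat M\coloneqq N+R,\\
R(\lambda)\coloneqq\frac{\lambda^2-1}{\lambda}\,\Pi J^*1_{[0,3\eta]}(Y)\big(1+(\lambda^2-1)Y\big)^{-1}J\,\Pi .
\end{gather*}
The operator $V$ has finite rank. The function $R$ is holomorphic on $\mathcal A_{4T}$ with $\|R\|\le C\eta$. It is selfadjoint on the real axis and skew-selfadjoint on the imaginary axis. By Cauchy's estimate,
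\begin{equation}\label{eq:R}
\|\Im R\|\le C\eta|y|,\qquad\|\Re R\|\le C\eta|x|\qquad\text{on }\mathcal A_{2T}.
\end{equation}

\begin{lem}\label{lem:hat}
On $\mathcal H_{2T}$, both $N$ and $\widehat M$ have positive real part. Moreover,
\begin{align}
-\Im N\ge c\rho\,xy,\qquad-\Im\widehat M&\ge c\rho\,xy&&\text{on }\mathcal Q_{2T},\label{eq:Im}\\
\|M-\widehat M\|_q^q&\le C\eps\rho^qk^\nu x^{-2q}&&\text{on }\mathcal H_{2T},\text{ for }q\in\{\tfrac14,1\}.\label{eq:close}
\end{align}
\end{lem}

\begin{proof}
On $\ran\Pi$ we have $N=\lambda^{-1}$, and we use \eqref{eq:R}. On the orthogonal complement $R=0$. There, for $0\le v\le1-\rho$, the number $z=\sqrt{v+(1-v)\lambda^{-2}}$ satisfies $0<\Re z\le C$ and $-\Re z\,\Im z=(1-v)xy|\lambda|^{-4}$. This proves the first claim and \eqref{eq:Im}.

Define $N_1$ like $N$, but with $\min(2W,1)(1-\Pi)$ in place of $V$. Then
\begin{equation}\label{eq:split}
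M-N_1-R=\big(M-\Pi M\Pi-N_1(1-\Pi)\big)+R',
\end{equation}
where $R'$ is defined like $R$, but with $1_{(3\eta,1]}(Y)$. The first summand has rank $O(k^\nu)$ and norm at most $C/x$. With Lemma \ref{lem:blow}(c), we get for each $q\in(0,1]$
\begin{equation}\label{eq:crude}
\|M-N_1-R\|_q^q\le C_{\rho,q}\,k^\nu x^{-q}.
\end{equation}

For fixed $\lambda$, both summands in \eqref{eq:split} are negligible. Indeed, by Lemma \ref{lem:blow}(a),(b) and \eqref{eq:MP}, $M(\lambda)$ differs by a negligible family from $\sqrt{U+(1-U)\lambda^{-2}}$, where $U=\min(2W,1)$. This settles the first summand. For the second, choose a continuous $f\ge1_{(3\eta,1]}$ vanishing on $[0,2\eta]$. Then
\[
0\le\Pi J^*1_{(3\eta,1]}(Y)J\,\Pi\le\Pi J^*f(Y)J\,\Pi,
\]
and the right-hand side is negligible by Lemma \ref{lem:blow}(b). Hence so are $1_{(3\eta,1]}(Y)J\,\Pi$ and $R'$. By equicontinuity in $\lambda$, negligibility is uniform on compact subsets of $\overline{\mathcal A_{2T}}\cap\{x>0\}$.

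For bounded singular values $s_j$ and $\delta>0$ we have
\[
\sum s_j^q\le\delta^{q/2}\sum s_j^{q/2}+(\sup s_j)^q\,\#\{s_j>\delta\}.
\]
So the left-hand side of \eqref{eq:crude} is $o(k^\nu)$ on those compact sets. Using \eqref{eq:crude} itself for small $x$, we see that it is at most $\eps\rho^qk^\nu x^{-2q}$ on $\mathcal H_{2T}$ for large $k$. Finally, $N-N_1$ has norm at most $C\rho$ and, by Lemma \ref{lem:blow}(a), rank at most $C\rho^{\nu/2}k^\nu\le C\eps k^\nu$.
\end{proof}

\subsection{Estimates on one scale}\label{sub:one}

Let $h$ be finite, and let $X\ge0$ be the operator on $F\subseteq\B_k$ representing $k\mathfrak k$. All estimates below are uniform in $F$ and $X$. Since $X$ is selfadjoint, \eqref{eq:Im} gives
\begin{equation}\label{eq:inv}
\|(\widehat M_F\pm X)^{-1}\|+\|(N_F\pm X)^{-1}\|\le\frac{C}{\rho\,|xy|}\qquad\text{on }\mathcal H_{2T}.
\end{equation}
We set $\Theta\coloneqq\Theta[M,X]$, $\widehat\Theta\coloneqq\Theta[\widehat M,X]$ and
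\[
v_k\coloneqq\log|\Theta/\widehat\Theta|,\qquad m_k(t)\coloneqq-\int_{-\pi/2}^{\pi/2}v_k(e^{t+i\theta})\cos\theta\,d\theta .
\]
By Lemma \ref{lem:spec}(c), the non-real zeros of $\Theta$ in $x>0$ are the non-real eigenvalues of $k^{-1}A_h$ in that half-plane. The function $\widehat\Theta$ has only real zeros in $\mathcal H_{2T}$. Thus $v_k$ is subharmonic on $\mathcal Q_{2T}$. On the imaginary axis $|\Theta|=1$.

\begin{lem}\label{lem:v}
On $\mathcal H_{2T}$ we have $v_k\le C\eps k^\nu|xy|^{-3/4}$, and hence $m_k\ge-C\eps k^\nu$. For $0\le s\le\log T$ we have $|m_k(t)-m_{e^sk}(t-s)|\le C\eps k^\nu$ wherever both terms are defined.
\end{lem}

\begin{proof}
With $\mathcal E\coloneqq M_F-\widehat M_F$ we have
\begin{equation}\label{eq:ratio}
\Theta/\widehat\Theta=\det\big(1+\mathcal E(\widehat M_F-X)^{-1}\big)\det\big(1-\mathcal E(M_F+X)^{-1}\big).
\end{equation}
The first claim follows from \eqref{eq:det} and \eqref{eq:close} with $q=\frac14$, together with \eqref{eq:accr} and \eqref{eq:inv}.

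As a function of the unscaled spectral parameter, $\Theta$ does not depend on $k$. So the difference of the functions $v$ at the two scales is the logarithm of the modulus of the quotient of the two functions $\widehat\Theta$. After division by the respective scale, both forms $\widehat M$ approximate the same form in the sense of \eqref{eq:close}, and the inner products are equivalent by \eqref{eq:equiv}. We apply the preceding argument to this quotient and to its reciprocal, using \eqref{eq:inv} at both scales.
\end{proof}

\begin{prop}\label{prop:scale}
Let $X'\ge0$ act on $F$ with $\|X-X'\|\le2\rho^3$, and put $\beta_k(y)\coloneqq-\log|\Theta[N(iy),X']|$. For $0\le g\in C_c^\infty(-\log T,\log T)$,
\[
4\pi\sum_{\Im\lambda>0}g\Big(\log\frac{|\lambda|}{k}\Big)\frac{\Re\lambda}{|\lambda|}+\int m_k\,(g''-g)\,dt-2\int g(t)\beta_k(e^t)\,dt\le C\eps k^\nu\|g\|_{C^2},
\]
where the sum runs over eigenvalues of $A_h$. If $\Theta$ has no zeros in $(T^{-1},T)$, the modulus of the left-hand side obeys the same bound.
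\end{prop}

\begin{proof}
Let $\widehat\beta(y)\coloneqq-\log|\widehat\Theta(iy)|$. Let $\mathcal Z$ and $\widehat{\mathcal Z}$ be the sums of $g(\log s)$ over the positive real zeros $s$ of $\Theta$ and $\widehat\Theta$. We apply \eqref{eq:carleman} to both functions and subtract. The left-hand side of the assertion then equals
\[
2\pi(\widehat{\mathcal Z}-\mathcal Z)+2\int g(t)\,(\widehat\beta-\beta_k)(e^t)\,dt .
\]

\emph{The real zeros.} Put $d(s)\coloneqq\ind_-(M_F(s)-X)$ and $\widehat d(s)\coloneqq\ind_-(\widehat M_F(s)-X)$. The order of a real zero of $\Theta$ is at least the modulus of the jump of $d$ there. By \eqref{eq:Im} we have $\widehat M'(s)<0$, so the order of a zero of $\widehat\Theta$ equals the jump of $\widehat d$. Integration by parts gives
\[
\widehat{\mathcal Z}-\mathcal Z\le\int g'(t)\,(d-\widehat d)(e^t)\,dt,
\]
with equality if $\Theta$ has no zeros in $(T^{-1},T)$.

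Let $B\coloneqq|\mathcal E(1)|+\int_{1/T}^T|\mathcal E'(s)|\,ds$. Then $\pm\mathcal E(s)\le B$ on $(T^{-1},T)$. By \eqref{eq:close} with $q=1$ and Cauchy's estimate, $\tr B\le C\eps\rho k^\nu$. On $\mathcal Q_{2T}$ consider
\[
\Xi\coloneqq\Im\int_{-1}^1\tr\big(B(\widehat M_F+sB-X)^{-1}\big)\,ds .
\]
This function is harmonic and nonnegative, and $\Xi(e^{i\pi/4})\le C\eps k^\nu$ by \eqref{eq:Im}. It is the difference of the sums of the arguments, taken in $(-\pi,0)$, of the eigenvalues of $\widehat M_F+B-X$ and $\widehat M_F-B-X$. So for almost every real $s$ its boundary value is
\[
\pi\big(\ind_-(\widehat M_F(s)-B-X)-\ind_-(\widehat M_F(s)+B-X)\big)\ \ge\ \pi\,|d(s)-\widehat d(s)| .
\]
A nonnegative harmonic function dominates the Poisson integral of its boundary values. Hence $\int_{1/T}^T|d-\widehat d|\,ds\le C\eps k^\nu$, as required.

\emph{The boundary term.} Define $N^0$ like $N$, but with $V1_{[0,\delta]}(V)$ in place of $V$. We choose $\delta=\delta(T)$ so small that $N^0$ is holomorphic on $\mathcal A_{4T}$ and that $-\Im N^0\ge cy$ and $-\Im(N^0+R)\ge cy$ in the upper half of $\mathcal A_{2T}$. Both functions are skew-selfadjoint on the imaginary axis. The operator $\Gamma\coloneqq(N-N^0)_F$ has norm at most $C$ and rank at most $Ck^\nu$.

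For either sign put $P_1\coloneqq N_F\pm X'$, $P_2\coloneqq\widehat M_F\pm X$ and $P_j^0\coloneqq P_j-\Gamma$. Then
\[
P_1^0P_1^{-1}P_2(P_2^0)^{-1}-1=(1-\Gamma P_1^{-1})\,\Gamma\,\big((P_2^0)^{-1}-(P_1^0)^{-1}\big).
\]
Since $\|P_1^0-P_2^0\|\le C\rho^3$, this operator has rank at most $Ck^\nu$ and norm at most $C\rho^2/x$ on $\mathcal Q'\coloneqq\mathcal Q_T\cap\{\arg\lambda>\pi/4\}$. The same holds with the indices exchanged. By \eqref{eq:det}, the harmonic function
\[
u\coloneqq\log\left|\frac{\widehat\Theta\cdot\Theta[N^0,X']}{\Theta[N,X']\cdot\Theta[N^0+R,X]}\right|
\]
satisfies $|u|\le Ck^\nu\log(1+C\rho^2/x)\le C\eps k^\nu x^{-1/4}$ on $\mathcal Q'$. Its boundary value on the imaginary axis is $\beta_k-\widehat\beta$. We apply Green's formula with the test function $g(t)\chi(\theta)$, where $\chi(\theta)=\cos\theta$ near $\pi/2$ and $\chi=0$ near $\pi/4$. This gives
\[
\Big|\int g(t)\,(\widehat\beta-\beta_k)(e^t)\,dt\Big|\le C\eps k^\nu\|g\|_{C^2}.\qedhere
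\]
\end{proof}

To count eigenvalues we need a determinant that continues across the imaginary axis. On $\mathcal U\coloneqq\mathcal A_{2T}\cap\{y>0\}$ let
\[
\Phi_k\coloneqq\frac{\det(M_F-X)}{\det(\lambda^{-1}+R_F-X)} .
\]
By \eqref{eq:R}, the inverse of the matrix in the denominator has norm at most $C/y$. By Lemma \ref{lem:spec}(c),
\begin{equation}\label{eq:riesz}
\frac1{2\pi}\Delta\log|\Phi_k|=\sum_\lambda\delta_{\lambda/k}-\sum_j\delta_{i\sqrt{\mu_j}/k}\qquad\text{on }\mathcal U,
\end{equation}
where $\lambda$ runs over the eigenvalues of $A_h$ and the $\mu_j$ are the Dirichlet eigenvalues.

\begin{lem}\label{lem:Phi}
Fix $T$ and $\rho$. The following statements hold uniformly in the finite relation $h$.
\begin{enumerate}[(a)]
\item Locally uniformly, $\log|\Phi_k|=O(k^\nu)$ on $\mathcal U\cap\{x<0\}$, and $\log|\Phi_k|=v_k+O(k^\nu)$ on $\mathcal U\cap\{x>0\}$.
\item The set of all functions $k^{-n}\log|\Phi_k|$ is relatively compact in $L_{1,\mathrm{loc}}(\mathcal U)$.
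\item For fixed $k$, the integral $\int_{-\log T}^{\log T}|m_k|\,dt$ is bounded.
\end{enumerate}
\end{lem}

\begin{proof}
We have $M-\lambda^{-1}-R=(M-\lambda^{-1})-\Pi(M-\lambda^{-1})\Pi+R'$. This operator has norm $O(1/|x|)$. Its trace norm is $O(k^\nu/|x|)$ by Lemma \ref{lem:blow}, and its rank is $O(k^n)$ by Weyl's law for $-\Delta_D$. For $x>0$, moreover, $\widehat M-\lambda^{-1}-R=N-\lambda^{-1}$ has trace norm $O(k^\nu)$. By \eqref{eq:accr}, the inverses of $M_F-X$ for $x<0$ and of $M_F+X$ for $x>0$ are locally bounded. Now (a) follows from \eqref{eq:inv} and \eqref{eq:det} with $q=1$, applied to the relevant quotients and their reciprocals.

Let $\Phi_k^0(\lambda)\coloneqq\prod(\lambda-i\sqrt{\mu_j}/k)$, taken over $\sqrt{\mu_j}<2Tk$. The functions $k^{-n}\log|\Phi_k^0|$ and $k^{-n}\log|\Phi_k\Phi_k^0|$ are subharmonic on $\mathcal U$. By the rank estimate in \eqref{eq:det}, they are at most $C_\rho\log(2+|xy|^{-1})$. This majorant is locally integrable, so they are locally bounded above. They are bounded below at a fixed point with $x<0$. The compactness theorem gives (b).

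For fixed $k$, (a) and (b) bound the supremum of $v_k$ over a fixed closed disc in $\mathcal Q_T$ from below. Lemmas \ref{lem:v} and \ref{lem:subh} then give (c).
\end{proof}

\subsection{Summation over the scales}

Let $\ell\ge2$ and $T\coloneqq e^{2\ell}$, and choose $\rho$ as above. We use the scales $k_i\coloneqq e^{i\ell}$ for $i\ge i_0$, where $i_0\geq1$ is large in terms of $\ell$ and $\rho$. As before, $C$ depends on $\Omega$ and $\ell$. We write $C_1$ for constants depending only on $\Omega$, and $C_0$ for constants that may depend on $\Omega$, $\ell$ and $\rho$. None of them depends on $h$.

Let $h$ be finite and take $X'=X$. On the finite-dimensional invariant subspace $F+\ran V$ we have
\[
N=(1-V)^{1/4}\sqrt{P+\lambda^{-2}}\,(1-V)^{1/4},\qquad P\coloneqq V(1-V)^{-1}.
\]
So Proposition \ref{prop:model} applies to $\beta_k$. An eigenvalue $(1+\xi^2)^{-1}$ of $2W$ corresponds to the eigenvalue $\xi^{-2}$ of $P$, except that small eigenvalues are removed and large ones are lowered to $\rho^{-1}-1$. By Lemma \ref{lem:blow}(a), the two sums in Proposition \ref{prop:model} are at most $(\nu\omega_\nu|\partial\Omega|\log S+o(1))k^\nu$ and $C_1k^\nu$, respectively. Hence, for large $k$,
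\begin{equation}\label{eq:block}
k^{-\nu}\int_1^{e^{\ell+1}}\beta_k(y)\,y^{-n}\,dy\le\gamma\ell+C_1\log\ell .
\end{equation}

We now choose a test function. Let $\phi\in C_c^\infty(\R)$ be positive on $(-1,1)$ and zero elsewhere, with $\int\phi(s)e^{\nu s}\,ds=1$. Put $t_0\coloneqq(i_0+1)\ell$, and let $\chi_0$ increase smoothly from $0$ to $1$ on $[t_0,t_0+1]$. For $\tau\ge t_0+2$ set
\[
f\coloneqq\chi_0\cdot(\phi*f_0),\qquad f_0(t)\coloneqq\big(e^{-\nu t}-e^{\nu(t-2\tau)}\big)_+ .
\]
Then $f$ is supported in $[t_0,\tau+1]$, we have $0\le f\le e^{-\nu t}$, and $|f'|+|f''|\le Ce^{-\nu t}$. Since $f_0''=\nu^2f_0+2\nu e^{-\nu\tau}\delta_\tau$ and $\nu\ge1$, we have for $t\ge t_0+1$
\begin{equation}\label{eq:f}
f(t)\ge e^{-\nu t}\big(1-Ce^{-2\nu(\tau-t)}\big),\qquad(f''-f)(t)\ge2\nu e^{-\nu\tau}\phi(t-\tau)\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Let $h$ be finite. Choose $0\le\chi\in C_c^\infty(0,\ell+1)$ with $\sum_{i\in\mathbb Z}\chi(t-i\ell)=1$. Define $m(t)\coloneqq m_{k_i}(t-i\ell)$ for $i\ell\le t<(i+1)\ell$. We apply Proposition \ref{prop:scale} at the scale $k_i$ with
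\begin{equation}\label{eq:gi}
g_i(t)\coloneqq\chi(t)f(t+i\ell),\qquad\|g_i\|_{C^2}\le Ck_i^{-\nu}.
\end{equation}
By Lemma \ref{lem:v}, we may replace $m_{k_i}$ by $m(\cdot+i\ell)$ at the cost of $C\eps$. At most $(\tau+1)/\ell$ scales contribute. Summing over them and using \eqref{eq:block}, we get
\[
4\pi\sum_{\Im\lambda>0}f(\log|\lambda|)\frac{\Re\lambda}{|\lambda|}+\int m\,(f''-f)\,dt\le2\Big(\gamma+C_1\frac{\log\ell}{\ell}+C\eps\Big)\tau+C_0 .
\]
The integral over $[t_0,t_0+1]$ is bounded by Lemma \ref{lem:Phi}(c). For larger $t$ we use \eqref{eq:f} and the bound $m\ge-C\eps e^{\nu t}$ of Lemma \ref{lem:v}. With $m_+\coloneqq\max(m,0)$ this yields
\begin{multline}\label{eq:key}
4\pi\sum_{\Im\lambda>0}f(\log|\lambda|)\frac{\Re\lambda}{|\lambda|}+2\nu e^{-\nu\tau}\int m_+(t)\phi(t-\tau)\,dt\\
\le2\Big(\gamma+C_1\frac{\log\ell}{\ell}+C\eps\Big)\tau+C_0 .
\end{multline}
Both terms on the left are nonnegative. The second gives (a) and the first gives (b).

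(a) Fix $\ell=2$ and $\rho$, and let $k=k_i$ and $\tau=i\ell+1$. By \eqref{eq:key}, we have $\int m_k(t)\phi(t-1)\,dt\le C_0k^\nu\log k$. Together with the upper bound for $v_k$ in Lemma \ref{lem:v}, this shows that $\int|v_k|=O(k^\nu\log k)=o(k^n)$ on a fixed disc in $\mathcal Q_T$, uniformly in $h$.

Let $u$ be an $L_{1,\mathrm{loc}}(\mathcal U)$-limit of $k_i^{-n}\log|\Phi_{k_i}|$ along any sequence of finite relations and indices $i\to\infty$. By Lemma \ref{lem:Phi}(a), $u=0$ for $x<0$. For $x>0$, the function $u$ is subharmonic and nonpositive, and it vanishes on a disc. By the maximum principle $u=0$. So Lemma \ref{lem:Phi}(b) and \eqref{eq:riesz} give, for $\varphi\in C_c^\infty(\mathcal U)$,
\[
\sum_\lambda\varphi(\lambda/k_i)-\sum_j\varphi(i\sqrt{\mu_j}/k_i)=o(k_i^n).
\]
This holds uniformly in finite $h$, and by Lemma \ref{lem:spec}(b) uniformly in all $h$. By Weyl's law for $-\Delta_D$ and positivity of the counting measures,
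\[
\#\Sigma_h(r)-\#\Sigma_h(k_i)=\omega_n|\Omega|(r^n-k_i^n)+o(k_i^n),
\]
uniformly in $h$ and in $k_i\le r\le k_{i+1}$. Summation over $i$ and Lemma \ref{lem:spec}(a) prove (a). By partial summation,
\begin{equation}\label{eq:den}
\sum_{\lambda\in\Sigma_h(r)}|\lambda|^{-n}=(n\omega_n|\Omega|+o(1))\log r\qquad\text{uniformly in }h.
\end{equation}

(b) By Lemma \ref{lem:spec}(b) and lower semicontinuity, the bound \eqref{eq:key} for the eigenvalue sum holds for all $h$. Take $\tau=\log r+\sqrt{\log r}$. By \eqref{eq:f} and Lemma \ref{lem:spec}(a),
\[
\limsup_{r\to\infty}\ \sup_h\ \frac1{\log r}\sum_{\lambda\in\Sigma_h(r)}|\lambda|^{-n}\Re\lambda\le\frac1{2\pi}\Big(\gamma+C_1\frac{\log\ell}{\ell}+C\eps\Big).
\]
We let $\rho\to0$ and then $\ell\to\infty$. Now (b) follows from \eqref{eq:den} and \eqref{eq:const}.
\end{proof}

It remains to show that the constant cannot be lowered.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
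Let $\partial\Omega$ be smooth, $0<a<1$ and $\ell=2$. Constants may now depend on $a$. Let $X_a$ be the operator on $\B_k$ representing the form $ka\langle\cdot|\cdot\rangle_{L_2(\partial\Omega)}$. We first show that, as $k\to\infty$,
\begin{equation}\label{eq:Xa}
\|X_a-a\sqrt{2W}\|\to0,\qquad\|X_a\|\le a+o(1).
\end{equation}
A boundary collar of width $\delta$ is $(1+O(\delta))$-bi-Lipschitz to $\partial\Omega\times(0,\delta)$. Put $Q_z\coloneqq\sqrt{z-\Delta_{\partial\Omega}}$. By Dirichlet--Neumann bracketing, $\Lambda(z)$ lies between the forms of $Q_z\tanh(\delta Q_z)$ and $Q_z\coth(\delta Q_z)$, up to factors $1+O(\delta)$. Hence $\Lambda(z)=(1+o(1))Q_z$ in the sense of forms as $z\to+\infty$.

Let $V'\coloneqq k^2(k^2-\Delta_{\partial\Omega})^{-1}$. After a unitary transformation we obtain, in operator norm and for each $\lambda>0$,
\[
\lambda M(\lambda)=\sqrt{1+(\lambda^2-1)V'}+o(1),\qquad X_a=a\sqrt{V'}+o(1).
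\]
The second derivatives at $\lambda$ near $1$ are uniformly bounded, so we may differentiate the first relation at $\lambda=1$. This gives $2W=V'+o(1)$ and proves \eqref{eq:Xa}.

Fix $\tau$, and let $h$ be a finite approximation of $h_a$ as in Lemma \ref{lem:spec}(b). We choose it such that $F$ contains $\ran(1-\Pi)$ for each of the finitely many scales $k=k_i\le e^{\tau+1}$. Then $X=(X_a)_F$, and $F$ is invariant under $N$ and under $X'\coloneqq a\sqrt{2W}(1-\Pi)$. By \eqref{eq:Xa}, we have $\|X-X'\|\le2\rho^3$ if $i_0$ is large.

The operators $N$ and $X'$ commute. Each eigenvalue $(1+\xi^2)^{-1}\le1-\rho$ of $2W$ therefore contributes $\psi(a^{-1}\sqrt{(1-\xi^2/y^2)_+})$ to $\beta_k(y)$ for $T^{-1}<y<T$. There are at most $C\eps k^\nu$ larger eigenvalues. By \eqref{eq:Xa} and $a<1$, each of them contributes at most $C$ if $\rho$ is small. So Lemma \ref{lem:blow}(a) gives, for large $k$,
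\begin{equation}\label{eq:local}
\Big|\int g(t)\beta_k(e^t)\,dt-\gamma(a)k^\nu\int g(t)e^{\nu t}\,dt\Big|\le C\eps k^\nu\|g\|_{C^2}.
\end{equation}

Next, $M(1)=1$ and $\|M(e^{i\theta})-1\|\le C|\theta|$ for small $\theta$. Thus there is $\theta_0\in(0,\pi/4)$ with $\Re M(e^{i\theta})-X_a\ge(1-a)/2$ for $|\theta|\le\theta_0$ and all large $k$. We use this at the scale $k|\lambda|$ and apply \eqref{eq:equiv}. It follows that $\|(M_F-X)^{-1}\|\le C$ for $\lambda\in\mathcal H_{2T}$ with $|\arg\lambda|\le\theta_0$. In particular $\Theta$ has no zeros there.

Estimating the reciprocal of \eqref{eq:ratio}, we now get $v_k(e^{i\theta_0})\ge-C\eps k^\nu$. By Lemma \ref{lem:subh}, $\int_{\mathcal Q_T}|v_k|\le C\eps k^\nu$. This has two consequences. First, $\int_{-\log T}^{\log T}|m_k|\,dt\le C\eps k^\nu$. Second, since $\Delta v_k/2\pi$ counts the zeros of $\Theta$, at most $C\eps k^\nu$ of them satisfy $1\le|\lambda|\le e^{\ell+1}$ and $|\arg\lambda|\le\pi/3$.

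We sum the two-sided version of Proposition \ref{prop:scale} over the test functions \eqref{eq:gi} and insert \eqref{eq:local}. Since $\int f(t)e^{\nu t}\,dt=\tau+O(1)$, we obtain
\[
\Big|4\pi\sum_{\Im\lambda>0}\chi_1(\arg\lambda)f(\log|\lambda|)\frac{\Re\lambda}{|\lambda|}-2\gamma(a)\tau\Big|\le C\eps\tau+C_0
\]
for every function $\chi_1$ with values in $[0,1]$ that equals $1$ on $[\pi/3,\pi/2]$. If $\chi_1$ is continuous and vanishes near $0$, this estimate passes to $h_a$ by Lemma \ref{lem:spec}(b).

For a lower bound we take $\chi_1\le1_{[\pi/4,\pi/2]}$ and $\tau=\log r-1$. For an upper bound we take $\chi_1\ge1_{[\pi/4,\pi/2]}$ and $\tau=\log r+\sqrt{\log r}$. Letting $r\to\infty$ and then $\rho\to0$, we find
\[
\frac1{\log r}\sum_{\lambda\in\Sigma_{h_a}(r)}|\lambda|^{-n}\Re\lambda\to\frac{\gamma(a)}{2\pi}.
\]
With \eqref{eq:den} and \eqref{eq:const}, this completes the proof.
\end{proof}

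\end{document}
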